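\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Ex}[Thm]{Example}
\newcommand{\M}{\mathsf{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\supp}{supp}

\title{\bf On topological properties of attractors\\ in continuous and discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a forward invariant, asymptotically stable set of a semi-flow or a continuous map, on an arbitrary topological space, is a strong deformation retract of its domain of attraction. For closed sets that are asymptotically stable in the metric sense, we show that the metric cofibration criterion holds for semi-flows on all metric spaces, yet fails for a homeomorphism of a complete separable metric space. The same construction gives a negative answer to a question of Ancel and Edwards.
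\end{abstract}

\section{Introduction}
This note asks when the domain of attraction $\D$ of an asymptotically stable set $A$ can be deformed onto $A$, with $A$ held fixed. Results of this kind yield obstructions to continuous feedback stabilization, \textit{e.g.}, see \cite[Thm.~21]{Sontag} and \cite{BB}.

Building on Moulay \& Bhat~\cite{MB}, Jongeneel proved that $A$ is a strong deformation retract of $\D$ if and only if $A\hookrightarrow\D$ is a \textit{cofibration}~\cite[Thm.~III.6]{J1}. There, time is continuous, the space is locally compact Hausdorff, the system has no start points, and $A$ is compact and invariant. He later treated closed, uniformly asymptotically stable sets of semi-flows on separable, locally compact metric spaces, using a metric notion of cofibration~\cite[Thm.~4.4]{J2}. Both proofs rely on a converse Lyapunov theorem and on the homotopies that a semi-flow supplies.

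Discrete time, where no such homotopies are given, is listed as future work in~\cite{J1}, as are fibrations and the relaxation of invariance. Attractors of maps have been studied through \v{C}ech cohomology and \textit{shape theory}~\cite{Gobbino,MR,SG}. Closest to us is S\'anchez-Gabites~\cite[Thm.~3]{SG}. For a compact attractor of a homeomorphism of a locally compact absolute neighbourhood retract (ANR), he shows that $A\hookrightarrow\D$ is a shape equivalence if and only if $A$ has polyhedral shape. By standard ANR theory, this yields the cofibration criterion in that setting.

Our main result, Theorem~\ref{thm:main}, covers both kinds of time, every topological space, and every forward invariant, asymptotically stable set. It states that $A$ is a strong deformation retract of $\D$ if and only if $A\hookrightarrow \D$ is a \textit{weak cofibration} and paths ending in $A$ can be pulled back along one step $f$ of the dynamics. The second condition is automatic for semi-flows and for homeomorphisms with $f(A)=A$. For regular fibrations, such as covering maps, it can be replaced by a condition that does not involve $\D$: the set $f^{-1}(A)$ must strongly deformation retract onto $A$.

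For stability in the metric sense, the two kinds of time behave differently. In continuous time we remove separability, local compactness and uniformity of attraction from \cite[Thm.~4.4]{J2}. In discrete time we prove the analogous criterion, with the pull-back condition, on locally compact spaces and on ANRs (Theorem~\ref{thm:metric}). Some such restriction is needed, since the criterion fails for an exponentially stable set of a bi-Lipschitz homeomorphism of a complete separable metric space (Theorem~\ref{thm:counter}).

This failure is tied to a question of Ancel \& Edwards~\cite[Question~1]{AE}: must a normal space be contractible if it is the union of an increasing sequence of open sets, each contractible within the whole space? We give a separable metrizable counterexample (Theorem~\ref{thm:AE}).

\textit{Notation and technical preliminaries}: We write $I=[0,1]$ and $\N=\{1,2,\dots\}$. Maps between spaces are continuous, and no separation axioms are assumed unless stated. The path space $X^I$ has the compact-open topology, so maps $Y\to X^I$ correspond to maps $Y\times I\to X$. The constant path at $x$ is $c_x$. A \textit{zero set} is a set $u^{-1}(0)$ for a map $u:X\to I$. In a metric space, $N_\varepsilon(A)=\{x:d(x,A)<\varepsilon\}$. ANRs are metrizable. We often use that $x\mapsto\max_{k\in K}g(x,k)$ is continuous when $K$ is compact and $g$ is continuous.

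\section{Dynamical systems}
A \textit{semi-dynamical system} is a triple $\Sigma=(\M,\varphi,\T)$, where $\M$ is a topological space, $\T$ is $\R_{\geq0}$ or $\Z_{\geq 0}$, and $\varphi:\T\times\M\to\M$ is a map with $\varphi^0=\mathrm{id}_\M$ and $\varphi^{t+t'}=\varphi^t\circ\varphi^{t'}$. Throughout, $f:=\varphi^1$. In discrete time, $f$ can be any self-map of $\M$.

\subsection{Stability}
\begin{Def}[Attractor]\label{def:attr}
A nonempty set $A\subseteq\M$ with $\varphi^t(A)\subseteq A$ for all $t\in\T$ is an attractor when:
\begin{enumerate}[(i)]
\item for each neighbourhood $U$ of $A$, some neighbourhood $V$ of $A$ satisfies $\varphi^t(V)\subseteq U$ for all $t\in\T$; and
\item the domain of attraction $\D$, consisting of the points whose orbit eventually stays in each neighbourhood of $A$, is a neighbourhood of $A$.
\end{enumerate}
\end{Def}

\begin{Def}[Metric attractor]
A closed subset $A$ of a metric space $\M$ is a metric attractor when it satisfies Definition~\ref{def:attr} with ``neighbourhood of $A$'' read everywhere as ``set containing some $N_\varepsilon(A)$''.
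\end{Def}

The two notions agree for compact subsets of metric spaces. In both cases $(\varphi^t)^{-1}(\D)=\D$ and every orbit in $\D$ enters the interior of $\D$, so $\D$ is open.

Call a set $U$ \textit{absorbing} when each $x\in\D$ has a neighbourhood $O$ and a time $T$ such that $\varphi^t(O)\subseteq U$ for all $t\geq T$. Every neighbourhood $U$ of an attractor is absorbing. Indeed, take an open $V$ as in (i), a time $T$ with $\varphi^T(x)\in V$, and $O=(\varphi^T)^{-1}(V)$. In the same way, every $N_\varepsilon(A)$ is absorbing for a metric attractor.

The next lemma, a variant of the classical supremum construction of Lyapunov functions, takes the place of a converse Lyapunov theorem.

\begin{Lem}[Waiting time]\label{lem:clock}
Let $A$ be an attractor or a metric attractor. Let $v:\D\to I$ be a map that vanishes on $A$, with $\{v<1/2\}$ absorbing. Then there is a map $\tau:\D\to\R_{\geq0}$ that vanishes on $A$ and satisfies $v(\varphi^t(x))<1$ for all $t\in\T$ with $t\geq\tau(x)-1$.
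\end{Lem}
\begin{proof}
Set
\[
\tau(x)=\sup_{t\in\T}\,(t+2)\max\{0,\,2v(\varphi^t(x))-1\}.
\]
Near any given point, the terms with $t$ beyond some $T$ vanish. So $\tau$ is locally a maximum over the compact set $\T\cap[0,T]$, and hence continuous. It vanishes on $A$ by forward invariance. Finally, $v(\varphi^t(x))=1$ implies $\tau(x)\geq t+2$.
\end{proof}

\subsection{Retraction theory}
Fix a pair $A\subseteq X$. A \textit{compression} of $U\subseteq X$ is a map $h:U\times I\to X$ with $h(x,0)=x$, $h(x,1)\in A$ and $h(a,s)=a$ for all $x\in U$, $a\in A\cap U$ and $s\in I$. We write $h_x$ for the path $h(x,\cdot)$. Thus $A$ is a \textit{strong deformation retract} of $X$ exactly when $X$ is compressible.

A compression deforms any path in $U$ that ends in $A$ into one of its own paths. This device is standard, \textit{cf.}~the proof of \cite[Lem.~5]{AE}.

\begin{Lem}[Interpolation]\label{lem:J}
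Let $h$ be a compression of $U$. For a path $\gamma$ in $U$ ending in $A$ and for $\theta\in I$, set
\[
J_h(\gamma,\theta)(s)=h\big(\gamma(s\min\{1,2\theta\}),\ s\min\{1,2-2\theta\}\big).
\]
This is a path from $\gamma(0)$ to $A$ that depends continuously on $(\gamma,\theta)$. Moreover, $J_h(\gamma,0)=h_{\gamma(0)}$, $J_h(\gamma,1)=\gamma$, and $J_h(c_a,\theta)=c_a$ for $a\in A\cap U$.
\end{Lem}
\begin{proof}
The endpoint lies in $h(U\times\{1\})\subseteq A$ if $\theta\leq1/2$, and equals $\gamma(1)$ if $\theta\geq1/2$. The rest is read off from the formula.
\end{proof}

\section{Weak cofibrations}
A \textit{halo} of $A\subseteq X$ is a set $\{u<1\}$, where $u:X\to I$ is a map that vanishes on $A$.

\begin{Def}[Weak cofibration]
The inclusion $A\hookrightarrow X$ is a weak cofibration when some halo of $A$ is compressible.
\end{Def}

This is the usual description of the h-cofibrations of \cite[Ch.~I]{DKP}, which we adopt as the definition.

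\begin{Thm}[{\cite[Thm.~2]{Strom}}]\label{thm:strom}
For closed $A$, the inclusion $A\hookrightarrow X$ is a cofibration if and only if there is a map $u:X\to I$ with $u^{-1}(0)=A$ and $\{u<1\}$ compressible.
\end{Thm}

Hence the two notions coincide when $A=w^{-1}(0)$ is a zero set, since $u$ may be replaced by $\max\{u,w\}$. For non-invertible maps we need a second condition.

\begin{Def}[Pull-back property]
Let $A$ be an attractor or a metric attractor, and let
\[
P=\{(x,\gamma)\in\D\times\D^I:\gamma(0)=f(x),\ \gamma(1)\in A\}.
\]
Property \textup{(P)} holds when there is a map $\rho:P\to\D^I$ such that $\rho(x,\gamma)$ is a path from $x$ to $A$, and $\rho(a,c_{f(a)})$ lies in $A$ for each $a\in A$.
\end{Def}

We call $f$ a \textit{regular fibration} when every path $\gamma$ starting at $f(x)$ has a lift $\lambda(x,\gamma)$ starting at $x$, where $\lambda$ is continuous and $\lambda(x,c_{f(x)})=c_x$. Examples are covering maps and Hurewicz fibrations of metrizable spaces~\cite{Hurewicz}.

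\begin{Prop}[Sources of pull-backs]\label{prop:P}
Property \textup{(P)} holds in each of the following cases:
\begin{enumerate}[(i)]
\item there is a map $g:(\D,A)\to(\D,A)$ with $g\circ f$ homotopic to $\mathrm{id}_\D$ through maps of pairs, in particular when $\T=\R_{\geq0}$, or when $f$ is a homeomorphism with $f(A)=A$;
\item $f$ is a regular fibration and $A$ is a strong deformation retract of $f^{-1}(A)$.
\end{enumerate}
\end{Prop}
\begin{proof}
(i) Let $\rho(x,\gamma)$ follow the homotopy from $x$ to $g(f(x))$ and then follow $g\circ\gamma$. In continuous time, take $g=\mathrm{id}_\D$ and the homotopy $\varphi^s$. For a homeomorphism, take $g=f^{-1}$.

(ii) The lift $\lambda(x,\gamma)$ stays in $f^{-1}(\D)=\D$ and ends in $f^{-1}(A)$. Continue it along the deformation of $f^{-1}(A)$ onto $A$.
\end{proof}

\subsection{Main result}
Compressions now refer to the pair $(\D,A)$. The plan is to compress $f^n(x)$ for large $n$ and pull the resulting path back $n$ times. Since $n$ depends on $x$, we have to pass continuously from $n$ to $n+1$.

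\begin{Lem}[One step]\label{lem:step}
Assume \textup{(P)}, and let $h$ be a compression of a halo $U=\{u<1\}$. For $x\in f^{-1}(U)$, set $h'_x=\rho(x,h_{f(x)})$.
\begin{enumerate}[(i)]
\item There is a map $v:\D\to I$, vanishing on $A$, such that $v(x)<1$ implies that $f(x)\in U$ and that $h'_x$ lies in $U$.
\item The set $f^{-1}(U)$ is a compressible halo.
\end{enumerate}
\end{Lem}
\begin{proof}
(i) On the open set $\{u\circ f<1\}$, let
\[
v(x)=\min\Big\{1,\ \max\big\{2u(f(x)),\ \max_{s\in I}u(h'_x(s))\big\}\Big\},
\]
and let $v=1$ on the open set $\{u\circ f>1/2\}$. These definitions agree on the overlap. For $a\in A$, the path $h'_a=\rho(a,c_{f(a)})$ lies in $A$, so $v(a)=0$.

(ii) The set $f^{-1}(U)=\{u\circ f<1\}$ is a halo. Assign to its point $x$ the path $J_h(h'_x,2v(x))$ if $v(x)\leq1/2$, and the path $h'_x$ if $v(x)\geq1/2$. By Lemma~\ref{lem:J}, this assignment is continuous and sends $a\in A$ to $h_a=c_a$.
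\end{proof}

\begin{Lem}[$\Leftarrow$ Weak cofibration]\label{lem:suff}
Let $A$ be an attractor or a metric attractor, all of whose neighbourhoods are absorbing. If $A\hookrightarrow\D$ is a weak cofibration and \textup{(P)} holds, then $A$ is a strong deformation retract of $\D$.
\end{Lem}
\begin{proof}
Take $h$, $h'$ and $v$ as in Lemma~\ref{lem:step}, and apply Lemma~\ref{lem:clock} to $v$ to obtain $\tau$. For a path $\gamma$ in $\D$ from $f^n(x)$ to $A$, define a path $\rho_n(x,\gamma)$ from $x$ to $A$ recursively by
\[
\rho_0(x,\gamma)=\gamma,\qquad \rho_{n+1}(x,\gamma)=\rho_n\big(x,\rho(f^n(x),\gamma)\big).
\]
On the closed set $\D_n=\{n\leq\tau\leq n+1\}$, with $n\in\Z_{\geq0}$, we have $v(f^n(x))<1$. Hence
\[
S_n(x)=\rho_n\big(x,\ J_h(h'_{f^n(x)},\,\tau(x)-n)\big)
\]
is defined and continuous on $\D_n$, and it is a path from $x$ to $A$. If $\tau(x)=n+1$, then
\[
S_n(x)=\rho_n(x,h'_{f^n(x)})=\rho_{n+1}(x,h_{f^{n+1}(x)})=S_{n+1}(x).
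\]
The closed cover $(\D_n)$ is locally finite, so the maps $S_n$ glue to a map $S:\D\to\D^I$. For $a\in A$ we have $\tau(a)=0$, and thus $S(a)=h_a=c_a$. So $S$ compresses $\D$.
\end{proof}

\begin{Lem}[$\Rightarrow$ Weak cofibration]\label{lem:nec}
Suppose that an attractor or metric attractor $A$ is a strong deformation retract of $\D$. Then $A\hookrightarrow\D$ is a weak cofibration and \textup{(P)} holds. If $f$ is a regular fibration, then $A$ is also a strong deformation retract of $f^{-1}(A)$.
\end{Lem}
\begin{proof}
Let $h$ compress $\D$. Take $u=0$ and $\rho(x,\gamma)=h_x$. For a regular fibration, $r(x)=\lambda(x,h_{f(x)})(1)$ is a retraction of $\D$ onto $f^{-1}(A)$. The restriction of $r\circ h$ to $f^{-1}(A)\times I$ is the required deformation.
\end{proof}

\begin{Thm}[Weak cofibrations]\label{thm:main}
Let $\M$ be any topological space, let $\T$ be $\R_{\geq0}$ or $\Z_{\geq0}$, and let $A$ be an attractor of $(\M,\varphi,\T)$. Then $A$ is a strong deformation retract of $\D$ if and only if $A\hookrightarrow\D$ is a weak cofibration and \textup{(P)} holds. In this equivalence:
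\begin{enumerate}[(i)]
\item \textup{(P)} can be omitted if $\T=\R_{\geq0}$, or if $f$ is a homeomorphism with $f(A)=A$;
\item if $f$ is a regular fibration, \textup{(P)} can be replaced by the condition that $A$ is a strong deformation retract of $f^{-1}(A)$;
\item ``weak'' can be omitted if $A$ is a zero set of $\D$, \textit{e.g.}, if $A$ is closed and $\M$ is metrizable.
\end{enumerate}
\end{Thm}
\begin{proof}
Neighbourhoods of an attractor are absorbing, so Lemmas~\ref{lem:suff} and~\ref{lem:nec} give the equivalence. Items (i) and (ii) follow from these lemmas and Proposition~\ref{prop:P}. Item (iii) follows from Theorem~\ref{thm:strom}.
\end{proof}

In the setting of~\cite{J1}, a Lyapunov function from \cite[Thm.~10.6]{BH} exhibits $A$ as a zero set, see the proof of \cite[Lem.~III.5]{J1}. Items (i) and (iii) then return \cite[Thm.~III.6]{J1}.

\subsection{Examples}
Neither the word ``weak'' nor property (P) can be dropped in general.

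\begin{Ex}[The Tychonoff cube]
Let $\M=[0,1]^\Omega$ with $\Omega$ uncountable, as in \cite[Ex.~III.9]{J1}, and let $\varphi^t(x)=e^{-t}x$. The origin is an attractor with $\D=\M$, and it is a strong deformation retract of $\M$. It is not a $G_\delta$ set, so its inclusion is not a cofibration. This system has start points, which are excluded in~\cite{J1}.
\end{Ex}

\begin{Ex}[Folding the circle]
On $\M=\mathbb{S}^1$, let $f(e^{i\theta})=e^{i|\theta|/2}$ for $|\theta|\leq\pi$. Then $A=\{1\}$ is an attractor with $\D=\mathbb{S}^1$, and its inclusion is a cofibration. As $\mathbb{S}^1$ is not contractible, \textup{(P)} fails. Since $f^{-1}(A)=A$, the fibration hypothesis in Theorem~\ref{thm:main}(ii) cannot be dropped either.
\end{Ex}

\section{Closed attractors}
A non-compact metric attractor can have neighbourhoods that are not absorbing, and then a cofibration need not suffice, see \cite[Ex.~22]{LYC} and \cite[Sec.~IV]{J1}. We call $A\hookrightarrow\D$ a \textit{metric cofibration} when some $N_\varepsilon(A)\subseteq\D$ is compressible. By \cite[Rem.~2.11, Thm.~2.12]{J2}, this is the notion used in \cite[Thm.~4.4]{J2}.

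\begin{Thm}[Metric cofibrations]\label{thm:metric}
Let $A$ be a metric attractor in a metric space $\M$.
\begin{enumerate}[(i)]
\item If $\T=\R_{\geq0}$, then $A$ is a strong deformation retract of $\D$ if and only if $A\hookrightarrow\D$ is a metric cofibration.
\item If $\T=\Z_{\geq0}$ and $\M$ is locally compact or an ANR, then $A$ is a strong deformation retract of $\D$ if and only if $A\hookrightarrow\D$ is a metric cofibration and \textup{(P)} holds.
\item If $\varphi(\T\times K)$ is relatively compact in $\M$ for each compact $K\subseteq\D$, then $A$ is a strong deformation retract of $\D$ if and only if $A\hookrightarrow\D$ is an ordinary cofibration and \textup{(P)} holds.
\end{enumerate}
\end{Thm}
\begin{proof}
Necessity follows from Lemma~\ref{lem:nec}, Theorem~\ref{thm:strom}, and restriction of a compression of $\D$. We prove sufficiency. In (i) and (ii), let $U=N_\varepsilon(A)\subseteq\D$ be compressible. It is the halo defined by $u=\min\{1,d(\cdot,A)/\varepsilon\}$.

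(i) Apply Lemma~\ref{lem:clock} to $u$. The homotopy $(x,s)\mapsto\varphi^{s\tau(x)}(x)$ fixes $A$ and ends in $U$. Follow it by the compression of $U$.

(ii) By Lemma~\ref{lem:step}(ii), each $f^{-n}(U)$ is compressible. As $U$ is absorbing, each compact subset of $\D$ lies in one of these sets, and so it is compressible.

Suppose that $\M$ is an ANR. Then so are the open set $\D$ and the neighbourhood retract $A$. Compressibility of compact sets makes $A\hookrightarrow\D$ a weak homotopy equivalence. ANRs have the homotopy type of CW complexes~\cite[Ch.~I]{MS}, so it is a homotopy equivalence by Whitehead's theorem. A cofibration that is a homotopy equivalence is the inclusion of a strong deformation retract~\cite[Cor.~0.20]{Hatcher}.

Suppose that $\M$ is locally compact. Here we prove a relative form of \cite[Cor.~2]{AE}. The space $\D$ is a disjoint union of open $\sigma$-compact sets. Paths do not leave these sets, so we treat one of them at a time. Exhaust it by compact sets $K_0,K_1,\dots$, with compressions $h^n$ of $K_n$, chosen inductively so that $h^n(K_n\times I)\subseteq\operatorname{int}K_{n+1}$. Let $\tau=2+\sum_{n\geq1}\chi_n$, where $\chi_n$ is a map into $I$ that is $0$ on $K_{n-1}$ and $1$ off $K_n$. This sum is locally finite, and $\tau(x)\leq n+1$ implies $x\in K_n$. On $\{n\leq\tau\leq n+1\}$, assign to $x$ the path $J_{h^{n+1}}(h^n_x,\,n+1-\tau(x))$. It equals $h^n_x$ when $\tau(x)=n$, equals $h^{n+1}_x$ when $\tau(x)=n+1$, and is constant when $x\in A$. These assignments glue to a compression.

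(iii) By Lemma~\ref{lem:suff}, it suffices to show that each open $V\supseteq A$ is absorbing. If it is not, there are $x_k\to x$ in $\D$ and $t_k\to\infty$ with $y_k=\varphi^{t_k}(x_k)\notin V$. Since every $N_\varepsilon(A)$ is absorbing, $d(y_k,A)\to0$. By assumption, a subsequence of $(y_k)$ converges. Its limit lies in $A\setminus V$, which is empty.
\end{proof}

\subsection{A counterexample}
We now show that Theorem~\ref{thm:metric}(ii) fails on general metric spaces. We first build a pair $(X,A_0)$ that is exhausted by compressible open sets without being compressible.

Let $C\subseteq\R^2$ be a closed set in which $0$ is joined, by compact connected subsets, to points of arbitrarily large norm. Let $Z=C^{\N}$, with the product topology. Call $F\subseteq\N$ \textit{admissible at} $z\in Z$ when
\[
|z_j|\leq m\qquad\text{whenever } n,m\in F \text{ and } j\leq n<m.
\]
Singletons are admissible, and so are subsets of admissible sets. Let $\Delta=\{y\in\ell^1:y\geq0,\ \sum_n y_n=1\}$, with vertices $e_1,e_2,\dots$, and write $\supp y=\{n:y_n>0\}$. Set
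\[
X=\{(z,y)\in Z\times\Delta:\supp y\text{ is admissible at }z\},\qquad A_0=Z\times\{e_1\}.
\]
The set $X$ is closed in $Z\times\Delta$, so it is separable and completely metrizable.

We use a device due to Mather, \textit{e.g.}, see \cite[App.]{Dold}. Let $\mu(y)\in\Delta$ be the normalization of the vector with entries $\max\{0,y_n-\tfrac12\|y\|_\infty\}$. Near each point of $\Delta$, the sets $\supp\mu(y)$ lie in one finite set, and $\mu$ is continuous. Also, $\supp\mu(y)\subseteq\supp y$, and $\mu(y)=e_1$ when $y_1>2/3$.

\begin{Lem}[Exhaustion]\label{lem:exh}
The space $X$ has an open cover $O_1\subseteq O_2\subseteq\cdots$ with $\{y_1>2/3\}\subseteq O_1$, such that each $O_n$ has a compression into $A_0$. These compressions keep $z$ fixed and, on $\{y_1>2/3\}$, do not decrease $y_1$.
\end{Lem}
\begin{proof}
For $(z,y)\in X$ and $n\in\N$, keep $z$ fixed and run through the polygonal path with corners
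\[
y,\qquad \mu(y),\qquad \mu(y)_1e_1+(1-\mu(y)_1)e_n,\qquad e_1,
\]
spending a third of the time on each segment. If $y_1>2/3$, this path runs straight from $y$ to $e_1$ and stays in $X$. In general, the supports along it lie in $\supp y$, in $\supp\mu(y)\cup\{n\}$, or in $\{1,n\}$.

Each point of $X$ has a neighbourhood on which, for some $k$ and $k'$, we have $\supp\mu(y)\subseteq\{1,\dots,k\}$ and $|z_1|,\dots,|z_k|\leq k'$. There, the three sets above are admissible for all $n>\max\{k,k'\}$. So we may let $O_n$ be the interior of the set of points whose $m$-th path stays in $X$ for all $m\geq n$.
\end{proof}

The next lemma is the core of the construction. Its proof ends with a parity count in the tradition of Sperner's lemma and of variable dimension algorithms~\cite{LT}. The earlier steps select a finite-dimensional cube on which to count.

\begin{Lem}[Obstruction]\label{lem:obs}
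There is no map $\sigma:I\times Z\to\Delta$ such that $\sigma(0,z)=e_2$, $\sigma(1,z)=e_1$, and $\supp\sigma(s,z)$ is admissible at $z$ for all $(s,z)$.
\end{Lem}
\begin{proof}
Suppose that $\sigma$ exists. Replacing it by $\mu\circ\sigma$, we may assume that its supports over any compact set lie in one finite set. As $C$ is closed, this gives:
\begin{itemize}
\item[$(*)$] if $(z^k_j)_k$ is bounded for each $j$, then $\bigcup_k\supp\sigma(s_k,z^k)$ is finite.
\end{itemize}
Let $L$ be the simplicial complex formed by the nonempty subsets of the sets $\supp\sigma(s,z)$. We abbreviate $F\cup\{i\}$ and $F\setminus\{i\}$ to $F\cup i$ and $F\setminus i$.

\medskip\noindent\textit{Step 1: two finiteness properties.}
\begin{itemize}
\item[(F1)] $L$ contains no infinite strictly increasing sequence of sets.
\item[(F2)] For each $i\in\N$ there is a number $\beta(i)$ with the following property. If $m\in\supp\sigma(s,z)$, where $|z_j|\leq i$ for $j<i$ and $z_j=0$ for $i\leq j<m$, then $m\leq\beta(i)$.
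\end{itemize}
If (F1) fails, there are $n_1<n_2<\cdots$ and points with $\{n_1,\dots,n_k\}\subseteq\supp\sigma(s_k,z^k)$. Admissibility gives $|z^k_j|\leq n_{j+1}$ for $k>j$, contradicting $(*)$. If (F2) fails, there are such points with $m\to\infty$. Each of their coordinates is bounded by $i$ or is eventually $0$, again contradicting $(*)$.

\medskip\noindent\textit{Step 2: marked pairs.}
For $F\in L$, let $F^-=F\setminus\max F$. For $i\in F^-$, let $i^F$ be the successor of $i$ in $F$, and define the formal sum, with coefficients modulo $2$,
\[
\partial_iF=\begin{cases}[F\setminus i]&\text{if } i<\max F^-,\\ [F\setminus i]+[F^-]&\text{if } i=\max F^-.\end{cases}
\]
If $i,j\in F^-$ are distinct, then $j\in G^-$ for each term $G$ of $\partial_iF$, and
\begin{equation}\label{eq:comm}
\partial_j\partial_iF=\partial_i\partial_jF.
\end{equation}
To check this, let $i<j$ and $m=\max F$. If $j<\max F^-$, both sides equal $[F\setminus\{i,j\}]$. If $j=\max F^-$, both sides equal $[F\setminus\{i,j\}]+[F\setminus\{i,m\}]$, since the only other possible term, $[F\setminus\{j,m\}]$, occurs twice or not at all.

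The \textit{marked} pairs form the smallest set of pairs $(F,i)$, with $F\in L$ and $i\in F^-$, that obeys two rules:
\begin{enumerate}[(a)]
\item if $i^F\leq\beta(i)$, then $(F,i)$ is marked;
\item if $(F,i)$ and $(F,j)$ are marked and $i\neq j$, then $(G,j)$ is marked for each term $G$ of $\partial_iF$.
\end{enumerate}

\medskip\noindent\textit{Step 3: marked successors are bounded.}
For $E\in L$ and $a=\max E$, let
\[
\nu(E)=\{a^F:F\supseteq E\text{ and }(F,a)\text{ is marked}\}.
\]
We claim that $\nu(E)$ is finite. Otherwise, (F1) provides a maximal $E$ for which it is infinite. Call $(b_1,\dots,b_r)$ a \textit{ladder} when
\[
a<b_1<\dots<b_r,\qquad E\cup\{b_1,\dots,b_r\}\in L,\qquad b_1\leq\beta(a),\qquad b_{l+1}\in\nu(E\cup b_l)\ \text{ for } l<r.
\]
By maximality of $E$, the ladders form a finitely branching tree. By (F1), it has no infinite branch. So there are finitely many ladders, by K\"onig's lemma.

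We reach a contradiction by showing the following, by induction on the derivation of the mark: if $(F,a)$ is marked and $F\supseteq E$, then some ladder satisfies $b_r=a^F$ and $F\cup\{b_1,\dots,b_r\}\in L$. For rule (a), take the ladder $(a^F)$. For rule (b), the set $F$ is a term of $\partial_iF'$, where $i\neq a$ and both $(F',i)$ and $(F',a)$ were marked earlier. Take a ladder for $(F',a)$, ending at $b=a^{F'}$. If $b\in F$, the same ladder works for $(F,a)$. Otherwise $F=F'\setminus b$. Since $a\in F^-$, we have $b\neq\max F'$, and so $b=i$. Then $a^F=b^{F'}\in\nu(E\cup b)$, and we append this element of $F'$ to the ladder.

\medskip\noindent\textit{Step 4: a weight with finite support.}
Define $\psi:L\to\Z/2$, extended linearly to formal sums, by induction on cardinality. Let $\psi(\{n\})=1$ exactly when $n=1$. For $|F|\geq2$, let
\begin{equation}\label{eq:psi}
\psi(F)=\psi(\partial_iF)\qquad\text{if }(F,i)\text{ is marked},
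\end{equation}
and let $\psi(F)=0$ if there is no such $i$. The choice of $i$ is immaterial. Indeed, if $(F,j)$ is also marked and $j\neq i$, then rule (b), the induction hypothesis and \eqref{eq:comm} give
\[
\psi(\partial_iF)=\psi(\partial_j\partial_iF)=\psi(\partial_i\partial_jF)=\psi(\partial_jF).
\]

If $\psi(F)=1$ and $|F|\geq2$, choose a marked pair $(F,i)$ and a term $G$ of $\partial_iF$ with $\psi(G)=1$, and call $G$ the parent of $F$. Then $F=G\cup m$, where $m<\max G$ or $m\in\nu(G)$. So $\{\psi=1\}$ is a finitely branching tree with root $\{1\}$. By (F1) and K\"onig's lemma, it is finite. Fix $R\in\N$ such that $G\subseteq\{1,\dots,R\}$ whenever $\psi(G)=1$.

\medskip\noindent\textit{Step 5: the parity count.}
Let $C'\subseteq C$ be a compact connected set that contains $0$ and a point $q$ with $|q|>R$. Regard $I\times(C')^R$ as a compact subset of $I\times Z$ by appending zeros. Label each of its points $p$ with an index at which $\sigma(p)$ is largest. On this set, $\sigma$ is uniformly continuous and $\|\sigma\|_\infty$ has a positive minimum. So there is an $\varepsilon>0$ such that the label of $p'$ lies in $\supp\sigma(p)$ whenever $p$ and $p'$ are $\varepsilon$-close in every coordinate.

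Choose points $0=q_0,q_1,\dots,q_k=q$ in $C'$ with consecutive distances below $\varepsilon$ and with $1/k<\varepsilon$. Triangulate the cube $[0,k]^{R+1}$ by subdividing its unit cubes without adding vertices. Give the vertex $g=(g_0,\dots,g_R)$ the label of $p(g)=(g_0/k,q_{g_1},\dots,q_{g_R})$. The labels of a simplex then lie in $\supp\sigma(p(g))$ for each of its vertices $g$. In particular, the labelling is a simplicial map to $L$. Let $\phi$ be the induced chain map modulo $2$, and let $\langle\cdot,F\rangle$ denote the coefficient of $F$.

For $T\subseteq\{1,\dots,R\}$, let $Q_T$ be the fundamental chain of the $(|T|+1)$-dimensional face on which $g_j=0$ for all $j\notin T\cup0$. For $F\in L$ and $i\in F^-$ with $F^-\setminus i\subseteq\{1,\dots,R\}$, set
\[
\alpha(F,i)=\langle\phi(Q_{F^-\setminus i}),F\rangle.
\]
Only finitely many of these numbers are nonzero. If $\alpha(F,i)\neq0$, then $F\subseteq\supp\sigma(s,z)$ at a point with $z_j=0$ for all $j\notin F^-\setminus i$. At this point, $z_j=0$ for $i\leq j<i^F$, and admissibility gives $|z_j|\leq i$ for $j<i$. By (F2) and rule (a), the pair $(F,i)$ is marked. Hence \eqref{eq:psi} gives
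\begin{equation}\label{eq:zero}
\sum_{(F,i)}\alpha(F,i)\big(\psi(F)+\psi(\partial_iF)\big)=0.
\end{equation}

Now let $\psi(G)=1$. We compare the coefficients of $G$ in $\phi(\partial Q_{G^-})=\partial\phi(Q_{G^-})$, where $\partial$ is the usual boundary operator. On the left, the faces of $Q_{G^-}$ contribute as follows.
\begin{itemize}
\item The face $g_0=0$ carries only the label $2$. It contributes $0$, since $G\neq\{2\}$.
\item The face $g_0=k$ carries only the label $1$. It contributes $1$ if $G=\{1\}$, and $0$ otherwise.
\item For $i\in G^-$, the face $g_i=0$ contributes $\alpha(G,i)$.
\item For $i\in G^-$, the face $g_i=k$ contributes $0$, since there $|z_i|>R\geq\max G$, so that $G$ is not admissible.
\end{itemize}
On the right, we obtain the sum of $\langle\phi(Q_{G^-}),F\rangle$ over all $F=G\cup m\in L$ with $m\notin G$. This summand equals $\alpha(F,m)$ if $m<\max G$, and $\alpha(F,\max G)$ if $m>\max G$. The pairs that arise are exactly the pairs $(F,i)$ for which $G$ is a term of $\partial_iF$. Therefore
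\[
\sum_{i\in G^-}\alpha(G,i)+\sum_{(F,i)}\alpha(F,i)\,\langle\partial_iF,G\rangle=\begin{cases}1&\text{if }G=\{1\},\\0&\text{otherwise.}\end{cases}
\]
Summing over the finitely many $G$ with $\psi(G)=1$ shows that the left side of \eqref{eq:zero} equals $1$, a contradiction.
\end{proof}

\begin{Thm}[Failure in discrete time]\label{thm:counter}
There are a complete separable metric space $(\M,d)$, a bi-Lipschitz homeomorphism $f$ of $\M$, and a closed set $A=f(A)$ such that:
\begin{enumerate}[(i)]
\item $A$ is a metric attractor with $\D=\M$, and $d(f(p),A)=\frac12d(p,A)$ for all $p\in N_1(A)$;
\item $A\hookrightarrow\D$ is a metric cofibration and \textup{(P)} holds; and
\item $A\hookrightarrow\D$ is not a homotopy equivalence.
\end{enumerate}
\end{Thm}
\begin{proof}
Let $C_0\subseteq\R^2$ be a continuum through $(0,0)$ and $(1,0)$ that contains no arc, \textit{e.g.}, a pseudo-arc~\cite{Knaster}. Take $C=\bigcup_{k\geq0}(C_0+(k,0))$. By Baire's theorem, $C$ contains no arc either, so all paths in $Z$ are constant. A homotopy from $\mathrm{id}_X$ to a map into $A_0$ would therefore keep $z$ fixed, and its restriction to $Z\times\{e_2\}$ would contradict Lemma~\ref{lem:obs}. So there is no such homotopy.

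Let $(\pi_n)$ be a locally finite partition of unity on $X$, subordinate to the cover $O_1,O_2\setminus A_0,O_3\setminus A_0,\dots$ obtained from Lemma~\ref{lem:exh}. Then $\eta=\sum_n(n-1)\pi_n$ vanishes on $A_0$, and $\{\eta<n\}\subseteq O_n$. Adding $|\eta(x)-\eta(x')|$ to a complete compatible metric on $X$ gives a complete compatible metric $d_X$ with $\eta\leq d_X(\cdot,A_0)$. Thus $\{d_X(\cdot,A_0)<r\}$ is compressible for every $r>0$.

Let $\M=X\times\Z$, $A=A_0\times\Z$ and $f(x,n)=(x,n+1)$. Points on different levels have distance $1$, and
\[
d\big((x,n),(x',n)\big)=\min\{1,2^{-n}d_X(x,x')\}.
\]
This metric is complete and separable, $f$ is $1$-Lipschitz, and $f^{-1}$ is $2$-Lipschitz. We have $d((x,n),A)=\min\{1,2^{-n}d_X(x,A_0)\}$, which gives (i). The levels are open and $N_1(A)$ is compressible on each of them, which together with Proposition~\ref{prop:P} gives (ii). Finally, a homotopy inverse of $A\hookrightarrow\M$ would give a homotopy from $\mathrm{id}_\M$ to a map into $A$. It would preserve each level, which we excluded above.
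\end{proof}

\subsection{The question of Ancel and Edwards}
To replace $A_0$ by a point, we collapse it. A path can then change its $z$-coordinate by passing through that point. We control this with Sierpi\'nski's method of eliminating maps by transfinite recursion.

\begin{Thm}[Monotone unions]\label{thm:AE}
There is a separable metrizable space that is not contractible, yet is the union of an increasing sequence of open sets, each of which contracts to a point within the space.
\end{Thm}
\begin{proof}
Now take $C=\R_{\geq0}\times\{0\}$, so that $Z$ is locally connected. Let $W=I\times Z$, with first coordinate $\kappa:W\to I$, and fix a topological embedding $\iota$ of $W$ in the unit ball of $\ell^2$. For $w=(c,z)\in W$ and $(z,y)\in X$, let
\[
[w,y]=\big(y,(1-y_1)\iota(w)\big)\in\ell^1\times\ell^2.
\]
All points $[w,e_1]$ equal $o=(e_1,0)$. For nonempty $B\subseteq W$, let $Y_B$ be the set of points $[w,y]$ with $w\in B$, and write $Y=Y_W$. The space $Y\setminus\{o\}$ is homeomorphic to $I\times(X\setminus A_0)$, and the \textit{base} $b([w,y])=w$ is continuous on it. As a union of two $G_\delta$ subsets of $\ell^1\times\ell^2$, the space $Y$ is completely metrizable.

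The sets $O_n$ of Lemma~\ref{lem:exh} induce an increasing open cover of each $Y_B$, and their compressions induce contractions to $o$ within $Y_B$. These are continuous at $o$, because $y_1$ does not decrease near $o$ and $\|[w,y]-o\|\leq3(1-y_1)$. It remains to choose $B$ so that $Y_B$ is not contractible.

A \textit{candidate} is a map $g:W'\to Y^I$, with $W\setminus W'$ countable, such that each $g(w)$ is a path from $[w,e_2]$ to $o$. There are at most $\mathfrak c=2^{\aleph_0}$ candidates.

\medskip\noindent\textit{Claim.} For every candidate $g$ and every $E\subseteq W$ with $|E|<\mathfrak c$, there are $w\in W'\setminus E$ and $s\in I$ such that $g(w)(s)\neq o$ and $b(g(w)(s))\notin E\cup\{w\}$.

\medskip
Suppose not, and choose $c\in I$ outside $\kappa(E\cup(W\setminus W'))$. On the open set $V=\{(s,z):g(c,z)(s)\neq o\}$, the base of $g(c,z)(s)$ is either $(c,z)$ or a point of $E$. Its first coordinate is thus a continuous real function with fewer than $\mathfrak c$ values. As $V$ is locally connected, this function is locally constant. So the set $V_0$ where it equals $c$ is open and closed in $V$, and on $V_0$ the base is $(c,z)$.

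Let $\sigma(s,z)$ be the $y$-component of $g(c,z)(s)$ on $V_0$, and let it be $e_1$ elsewhere. Then $\sigma$ is continuous on $V$. It is also continuous at points outside $V$, where the $y$-component equals $e_1$. Since $\{0\}\times Z\subseteq V_0$ and $\{1\}\times Z$ misses $V$, the map $\sigma$ contradicts Lemma~\ref{lem:obs}. This proves the claim.

List all candidates and all Cantor subsets of $W$ in a sequence of length $\mathfrak c$. At each stage, let $E$ be the set of points accepted or rejected earlier, so that $|E|<\mathfrak c$. For a Cantor set, accept one of its points outside $E$. For a candidate $g$, take $w$ and $s$ from the claim, accept $w$, and reject $b(g(w)(s))$. No point is both accepted and rejected. Let $B$ be the set of accepted points.

Suppose that $Y_B$ is contractible. Then it contracts to $o$, which gives a map $g:B\to(Y_B)^I$ with $g(w)$ running from $[w,e_2]$ to $o$. Since $Y^I$ is completely metrizable, $g$ extends to a map $W'\to Y^I$, where $W'$ is a $G_\delta$ set between $B$ and its closure~\cite[Thm.~3.8]{Kechris}. The conditions on the endpoints persist by density. The Borel set $W\setminus W'$ misses $B$, so it contains no Cantor set and is therefore countable~\cite[Thm.~13.6]{Kechris}. Thus the extension is a candidate. At its stage we accepted a point $w$ for which $g(w)$ passes through a point with rejected base. That point is not in $Y_B$, a contradiction.
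\end{proof}

\section{Future work}
Three questions remain: (i) whether the space in Theorem~\ref{thm:AE} can be chosen completely metrizable; (ii) for exactly which metric spaces Theorem~\ref{thm:metric}(ii) holds; and (iii) what replaces property (P) for set-valued and hybrid systems.

\end{document}
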